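# WHEN DOMAIN CONSTRAINTS CAN REPLACE CLEAN SAMPLES: A SHARP SAMPLING THRESHOLD FOR SMOOTH TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected SFBD recovers a distribution of trajectories from sparse records, using domain constraints in place of clean samples. Its guarantee gives a rate for the observed distribution but none for the recovered one. We determine the best possible recovery rate for noiseless measurements at Poisson times independent of the trajectory. The constraint set is bounded in a Hilbert space of entire functions and contains a ball around a baseline.

For one channel, a stay of length $\tau$, and the RBF kernel with time scale $a$, there is a threshold at the sampling rate $\lambda_*=\tau/(4\pi a^2)$. Above it, $N$ sparse records estimate the mean of every Lipschitz summary at the clean-sample rate $N^{-1/2}$. Below it, no estimator attains this rate for the expected nadir. With $D\ge2$ independently sampled channels, the minimax rate for the nadir over all channels is $N^{-1/(2D)+o(1)}$ at every sampling rate. The same lower bounds hold for $K$ exact iterations of Projected SFBD, with $K$ in place of $N$, and they are attained when the initial KL divergence is bounded.

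## 1 INTRODUCTION

A clinical chart shows a patient's trajectory at a few irregular times, while questions about severity concern the whole stay. The lowest blood pressure, for example, usually falls between two measurements. With $N$ complete trajectories, its population mean could be estimated with error $N^{-1/2}$. Such trajectories are seldom available, so Anonymous (2027) propose Projected SFBD, which relies on a convex set of admissible trajectories instead. They prove that the observed-data KL divergence is $O(1/K)$ at the best of $K$ updates. Under identifiability and compactness conditions, they also prove weak convergence of the recovered law.

The remaining question is how much accuracy a constraint can provide. When measurement times are Poisson, every finite set of times is approached by some record, so the law of a continuous trajectory is already identified. The difficulty is stability. Only long records determine a trajectory accurately, and long records are rare. A constraint can replace clean samples only if accuracy improves with record length fast enough to compensate.

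In this work, we locate the balance for a family of smoothness constraints. It falls at the RBF kernel, which is also the kernel from which Projected SFBD builds its diffusion noise. For one noiseless, Poisson-sampled channel under this constraint, the Wasserstein distance between trajectory laws is bounded by a constant times the Hellinger distance between record laws **if and only if**

$$\lambda>\frac{\tau}{4\pi a^2}.\tag{1}$$

The required number of measurements per stay is therefore $(\tau/a)^2/(4\pi)$. It is quadratic in the number of correlation lengths, whereas a Nyquist-type count would be linear. Below the threshold, the loss already occurs for the nadir, the severity measure used to evaluate Projected SFBD.

Our main theorem also covers smoother and rougher classes of entire functions and any number of channels. Whenever the rate is slower than parametric, it gives both the exponent and the constant in the second-order term. Further inequality constraints, such as physiological ranges or an ordering of blood pressures, change neither quantity as long as the baseline satisfies them strictly.

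## 2 Related Work

SFBD-OMNI (Lu et al., 2026) and Projected SFBD (Anonymous, 2027) are relaxed alternating-minimization schemes in the sense of Csiszár & Tusnády (1984). We use their descent inequalities and supply the missing conversion from observed error to recovery error. Minimax theory for sparse functional data mainly concerns means, covariances and principal components (Cai & Yuan, 2011; Gupta & Sriperumbudur, 2026; Yan & Yao, 2026). These depend on the trajectory at one or two times, whereas the nadir depends on all times jointly. The closest threshold we know arises in lossy population recovery. There, Polyanskiy et al. (2017) show that the probability of a binary string is estimable at the parametric rate, uniformly in its length, exactly when the erasure probability is at most $1/2$. Measuring difficulty by a Hellinger modulus follows Donoho & Liu (1991).

A second line of work recovers a single function. Karvonen (2022) determines, up to subexponential factors, the best error obtainable from $m$ chosen points in Gaussian and related power-series spaces. We borrow his weighted polynomial interpolation and his use of polynomials that vanish at the nodes. Hinrichs et al. (2019) study the typical quality of random nodes, while our rates depend on exceptionally good and rare node sets. Our estimator uses the telescoping idea of multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). Hiding information in many competing extrema is standard in optimization lower bounds (Goćwin, 2005), as is the use of priors with matching moments (Lepski et al., 1999). To our knowledge, the threshold (1), the rates below, and the construction that hides the minima from exact measurements are new.

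## 3 Preliminaries

An observation kernel $r$ maps a trajectory law $p$ to a record law $T_rp$. We observe records from $q=T_rp_{\rm data}$ and write $p(\Phi)=\int\Phi\,dp$.

A *summary* is a real function $\Phi$ of a continuous $D$-channel trajectory that is 1-Lipschitz for the uniform norm and has $\Phi(0)=0$. The main example is

$$\operatorname{nad}(f)=\min_{c\le D}\,\min_t f_c(t).$$

The Wasserstein distance is $W_1(p,p')=\sup_\Phi|p(\Phi)-p'(\Phi)|$, with the supremum over summaries. The Hellinger distance is defined by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and it satisfies $d_H^2\le D_{\rm KL}\le\chi^2$.

**Projected SFBD.** Let $u_y^k$ be the exact posterior given the record $y$ under $p^k$. If $p^0$ is supported on the constraint set, posterior samples are feasible and the projection leaves them unchanged. The update is then

$$p^{k+1}=(1-\gamma_k)p^k+\gamma_k\rho^k,\qquad \rho^k=\int u^k_y\,q(dy).\tag{2}$$

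We fix any steps $\gamma_k\in[\gamma,1]$ with $\gamma>0$. Put $\Delta_k=D_{\rm KL}(q\|T_rp^k)$. When $D_{\rm KL}(p_{\rm data}\|p^0)<\infty$, Anonymous (2027, Section B.5, Step 3) prove

$$\Delta_{k+1}\le\Delta_k-\gamma_kD_{\rm KL}(\rho^k\|p^k),\qquad \Delta_K\le\frac{D_{\rm KL}(p_{\rm data}\|p^0)}{\sum_{k<K}\gamma_k}.\tag{3}$$

## 4 Limits of Prior-Constrained Recovery

### 4.1 Smoothness Priors and Poisson Records

Time ranges over $[-\tau/2,\tau/2]$, and values are deviations from a fixed baseline. Fix an order $s\ge1$, a scale $a>0$, and a positive Lipschitz function $g$. Define

$$\mathcal H_{s,a}=\Big\{f(t)=g(t)\sum_{j\ge0}x_jt^j:\ \|f\|^2=\sum_{j\ge0}x_j^2\,a^{2j}(j!)^{2/s}<\infty\Big\}.$$

Smaller $s$ means smoother trajectories. For $s=2$ and $g(t)=e^{-t^2/(2a^2)}$, this is the reproducing kernel Hilbert space of the RBF kernel $e^{-(t-t')^2/(2a^2)}$ (Karvonen, 2022, Section 2.1).

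**Assumption 1 (Constraint Set).** *The set $\mathcal G\subset\mathcal H_{s,a}^D$ is closed, convex and bounded, and it contains a ball centered at $0$.*

**Assumption 2 (Records).** *Channel $c$ is observed without noise at the points of a Poisson process with known rate $\lambda_c>0$. These processes are independent of each other and of the trajectory.*

The trajectory law may be any law on $\mathcal G$.

**Definition 1 (Recovery Errors).** *With all laws supported on $\mathcal G$, let*

$$\begin{aligned}
\Omega(h)&=\sup\{W_1(p,p'):\ d_H(T_rp,T_rp')\le h\},\\
R_N&=\inf_{\widehat\Phi}\ \sup_p\ \mathbb E\,\big|\widehat\Phi(y_1,\dots,y_N)-p(\operatorname{nad})\big|,\\
E_K&=\sup\{|p^K(\operatorname{nad})-p_{\rm data}(\operatorname{nad})|:\ D_{\rm KL}(p_{\rm data}\|p^0)\le1\}.
\end{aligned}$$

*Here the $y_i$ are independent records from $T_rp$, and $p^K$ follows Eq. (2).*

These quantities measure stability, the best error of any estimator, and the worst error of the algorithm.

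### 4.2 From Observed Fit to Distribution Recovery

Let $\bar\lambda=(\lambda_1\cdots\lambda_D)^{1/D}$, and set

$$\lambda_*=\frac4{\pi\tau}\Big(\frac\tau{4a}\Big)^s,\qquad\theta=\frac{\bar\lambda}{\lambda_*},\qquad\ell(h)=\frac{\log(1/h)}{\log\log(1/h)},\qquad\Psi(h)=\big(h\,\theta^{-\ell(h)}\big)^{2/(sD)}.$$

For $s=2$, we have $\lambda_*=\tau/(4\pi a^2)$. Theorem 1 is proved in Section A.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $sD<2$, or if $sD=2$ and $\bar\lambda>\lambda_*$, then*

$$\Omega(h)\asymp h,\qquad R_N\asymp N^{-1/2},\qquad E_K=O(K^{-1/2}).$$

*(ii) In all other cases, each of $\Omega(h)$, $R_N$ and $E_K$ equals*

$$\Psi(h)\,e^{o(\ell(h))}\qquad\text{as }h\to0,$$

*where $h=N^{-1/2}$ for $R_N$ and $h=K^{-1/2}$ for $E_K$.*

*All upper bounds remain valid, uniformly, when the nadir is replaced by any other summary.*

At the threshold itself, Theorem 1 leaves a factor $e^{o(\ell(h))}$. A separate construction in Section B decides stability there for the RBF kernel.

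**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $s=2$ and $D=1$. If $\lambda=\lambda_*$, then $\Omega(h)/h\to\infty$ as $h\to0$. Consequently, an inequality*

$$W_1(p,p')\le C\,d_H(T_rp,T_rp')$$

*holds for all laws on $\mathcal G$, with some finite $C$, if and only if $\lambda>\tau/(4\pi a^2)$.*

The constant in Eq. (1) has a simple origin. With $m$ measurements spread like Chebyshev nodes, the squared interpolation error is about $(\tau/4a)^{2m}/m!$. A record of this kind has probability about $(\pi\lambda\tau/4)^m/m!$. The factorials cancel in the ratio, leaving $(\lambda_*/\lambda)^m$. Above the threshold these ratios are summable, and a multilevel estimator has bounded variance. The lower bound shows that the many shorter or less favorable records cannot make up the difference.

**Remark 1.** *If all channels share one Poisson process, Theorem 1 holds with $D$ replaced by $1$. The estimator then needs one importance weight instead of $D$, and the lower bound holds the other channels at a fixed positive trajectory. The loss with $D$ is therefore caused by asynchronous measurement.*

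**Remark 2.** *Suppose channel $c$ has a known value-dependent intensity $\lambda_c(t,f_c(t))\in[\lambda_c^-,\lambda_c^+]$, with $\lambda_c^->0$. Its record can be thinned to a rate-$\lambda_c^-$ record, and it is itself a thinning of a rate-$\lambda_c^+$ record. By data processing, the upper bounds hold with the rates $\lambda_c^-$ and the lower bounds with the rates $\lambda_c^+$.*

## 5 Consequences for Medical Time Series

Table 1 lists the main cases of Theorem 1.

Table 1: Minimax error for the expected nadir under Assumptions 1 and 2.

| Constraint | Sampling | $R_N$ |
|---|---|---|
| $1\le s<2$ | one channel, any rate | $\asymp N^{-1/2}$ |
| RBF | one channel, $\lambda>\lambda_*$ | $\asymp N^{-1/2}$ |
| RBF | one channel, $\lambda<\lambda_*$ | $N^{-1/2}(\lambda_*/\lambda)^{(1/2+o(1))\log N/\log\log N}$ |
| RBF | $D\ge2$ channels, any rates | $N^{-1/(2D)+o(1)}$ |
| $s>2$ | one channel, any rate | $N^{-1/s+o(1)}$ |

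**Other kernels.** For stationary kernels, the threshold depends only on the tail of the spectrum.

**Corollary 1.** *Let $D=1$, and impose Assumptions 1 and 2 in the Hilbert space of a stationary kernel with positive continuous spectral density $\sigma$. Suppose $a^2=\lim_{|\xi|\to\infty}-2\xi^{-2}\log\sigma(\xi)$ exists in $[0,\infty]$. Then $R_N\asymp N^{-1/2}$ if $\lambda>\tau/(4\pi a^2)$, and $\sqrt N R_N\to\infty$ if $\lambda<\tau/(4\pi a^2)$.*

*Proof.* For $0<a'<a$ we have $\sigma(\xi)\le Ce^{-a'^2\xi^2/2}$, so the kernel's space embeds continuously in the RBF space of scale $a'$. For $a''>a$, the RBF space of scale $a''$ embeds continuously in the kernel's space. Proposition 1 below uses only that $\mathcal G$ is bounded, and Proposition 2 uses only that it contains a ball. Apply the proof of Theorem 1 with $a'$ or $a''$ close to $a$. □

Matérn kernels have $a=0$, so no sampling rate suffices. For a finite RBF mixture, the shortest scale determines the threshold, however small its weight.

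**Clinical time scales.** Anonymous (2027) use scales of about five minutes, two hours and twelve hours. They use them for diffusion noise and do not constrain trajectories to a kernel ball, so the following figures are illustrations. With $a=2$ hours, one measurement per hour exceeds the threshold for stays shorter than $16\pi\approx50$ hours. With $a=5$ minutes, a twelve-hour stay requires about $138$ measurements per hour. With their $16$ channels sampled independently, the rate for the nadir over all channels is $N^{-1/32+o(1)}$.

## 6 Conclusion

We determined when smoothness constraints make noiseless Poisson records as useful as clean trajectories for estimating Lipschitz summaries. For one channel, the transition occurs at the RBF kernel and at the sampling rate $\tau/(4\pi a^2)$. Outside the parametric regime, no sharper analysis of exact Projected SFBD can improve on $\Psi(K^{-1/2})$, and no estimator can improve on $\Psi(N^{-1/2})$, beyond a factor $e^{o(\ell)}$.

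The results are asymptotic, and their constants may be large when $\tau/a$ is large. They do not cover measurement noise in the upper bounds. We have not decided whether the nadir itself is estimable at rate $N^{-1/2}$ exactly at the threshold, since Theorem 2 uses other summaries.

## A Proof of Theorem 1

We first fix the scales, then construct the estimator and the hard pair of laws, and finally deduce the theorem.

### A.1 Formal Setting

Rescale time to $I=[-1,1]$. Put $b=2a/\tau$, $\mu_c=\lambda_c\tau/2$ and $\theta_c=\lambda_c/\lambda_*$. Channel $c$ now has rate $\mu_c$, and

$$\Big\|g\sum_jx_jt^j\Big\|^2=\sum_jx_j^2w_j^2,\qquad w_j=b^j(j!)^{1/s}.$$

Define

$$\varepsilon_m=2^{-m}/w_m,\qquad h_m=(\varepsilon_m^s\theta^m)^{D/2}.$$

The definition of $\lambda_*$ gives

$$\varepsilon_m^s\theta_c^m=\frac{(\pi\mu_c/2)^m}{m!}.\tag{4}$$

Constants $C$ may depend on the model and on a fixed small $\delta>0$, but not on $m$. Terms $o(\cdot)$ refer to $m\to\infty$ with $\delta$ fixed.

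We have $\log(1/h_m)\sim\frac D2m\log m$, $h_m/h_{m+1}=O(m^{D/2})$ and $\varepsilon_m=h_m^{2/(sD)}\theta^{-m/s}$. Hence, for a fixed $A$ and $h\to0$,

$$|\log(h_m/h)|\le A\delta m\ \implies\ m\sim\frac{2\ell(h)}D\quad\text{and}\quad\Big|\log\frac{\varepsilon_m}{\Psi(h)}\Big|\le(4A\delta+o(1))\,\ell(h).\tag{5}$$

For a set $S$ of $k$ times $t_1,\dots,t_k$, write $\omega_S(t)=\prod_i(t-t_i)$. Its coefficient of $t^l$ is at most $\binom kl$ in absolute value. Also,

$$\sum_{l\le k}\binom klw_l=w_k\sum_{n\le k}\frac{b^{-n}}{n!}\Big(\frac{k!}{(k-n)!}\Big)^{1-1/s}\le w_k\exp(k^{1-1/s}/b).\tag{6}$$

Let $\psi(t)=1/(\pi\sqrt{1-t^2})$ be the arcsine density, and let $\mathsf T_n$ be the $n$th Chebyshev polynomial. We use the classical identity $\int\log|t-u|\,\psi(u)\,du=-\log2$ for $t\in I$.

### A.2 A Multilevel Estimator

The first lemma is the weighted interpolation bound of Karvonen (2022), written for all $s\ge1$.

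**Lemma 1.** *Let $f\in\mathcal H_{s,a}$ and $|S|=m$. Let $\hat f$ be $g$ times the polynomial of degree less than $m$ that interpolates $f/g$ on $S$, with $\hat f=0$ if $m=0$. Then*

$$\|f-\hat f\|_\infty\le Ce^{\delta m}\|f\|\,\|\omega_S\|_\infty/w_m.$$

*Proof.* Let $\|f\|=1$ and $F=f/g$, so that $|x_j|\le1/w_j$. On $I$,

$$\frac{|F^{(m)}|}{m!}\le\sum_{j\ge0}\binom{m+j}j\frac1{w_{m+j}}\le\frac1{w_m}\sum_{j\ge0}\frac{(m+j)^{j(1-1/s)}}{b^jj!}.$$

Since $m+j\le2\max\{m,j\}$, the last sum is at most $\exp((2m)^{1-1/s}/b)+C$, which is at most $Ce^{\delta m}$. Apply the Lagrange remainder formula. □

**Lemma 2.** *There is a random sequence of distinct points $t_1,t_2,\ldots$ in $I$ such that, for every $m$:*

1. *$\|\omega_{\{t_1,\dots,t_m\}}\|_\infty\le Ce^{\delta m}2^{-m}$ almost surely;*
2. *$(t_1,\dots,t_m)$ has a density $\psi_m\le Ce^{\delta m}(2/\pi)^m$.*

*Proof.* Start with independent arcsine points. Almost surely, $m^{-1}\sum_{i\le m}\log\psi(t_i)\to\int\psi\log\psi=\log(2/\pi)$.

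For $\eta>0$, the functions $\log\max\{|t-u|,\eta\}$ are uniformly Lipschitz in $t$, so the strong law holds for them uniformly in $t\in I$. Their arcsine means are continuous in $t$ and decrease to $-\log2$ as $\eta\downarrow0$. Dini's theorem makes this convergence uniform. Therefore $\limsup_m m^{-1}\log\|\omega_{\{t_1,\dots,t_m\}}\|_\infty\le-\log2$ almost surely.

For large $C$, it follows that with probability at least $1/2$ both the bound in item 1 and the bound $\prod_{i\le m}\psi(t_i)\le Ce^{\delta m}(2/\pi)^m$ hold for all $m$. Condition on this event, which at most doubles each density. □

**Proposition 1.** *Suppose $\mathcal G$ is bounded. For each summary $\Phi$ and each $m\ge1$, there is a randomized statistic $U$ of one record such that, for all $f\in\mathcal G$,*

$$|\mathbb E[U\mid f]-\Phi(f)|\le Ce^{2\delta m}\varepsilon_m,\qquad\mathbb E[U^2\mid f]\le V_m:=C\sum_{l=1}^me^{(D+6)\delta l}\,\frac{\varepsilon_l^2}{h_l^2}.$$

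*The constant does not depend on $\Phi$.*

*Proof.* Set $U=0$ unless all channels have the same number $l\in\{1,\dots,m\}$ of measurements. In that case, order the times of channel $c$ uniformly at random to obtain $t^c\in I^l$. Let $\hat f_i$ be the interpolant of Lemma 1 built from the first $i$ times of each channel. Set

$$U=Q_l\,\big(\Phi(\hat f_l)-\Phi(\hat f_{l-1})\big),\qquad Q_l=\prod_{c=1}^D\frac{\psi_l(t^c)}{e^{-2\mu_c}\mu_c^l/l!}.$$

The denominator is the density of observing exactly the ordered times $t^c$. Weighting by $Q_l$ therefore changes the law of the times to that of the first $l$ terms of $D$ independent sequences from Lemma 2.

These sequences are the same for every $l$, so the expectations telescope. Thus $\mathbb E[U\mid f]$ is the mean of $\Phi(\hat f_m)$ under those sequences. Lemmas 1 and 2 give $\|f-\hat f_l\|_\infty\le Ce^{2\delta l}\varepsilon_l$ for such times, which proves the bias bound.

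The same estimate bounds the $l$th increment by $Ce^{3\delta l}\varepsilon_l$, because $\varepsilon_{l-1}/\varepsilon_l=2bl^{1/s}$. By Lemma 2 and Eq. (4), $Q_l\le Ce^{D\delta l}h_l^{-2}$. Finally, $Q_l$ integrates to one over the event that all counts equal $l$. These events are disjoint, so summing over $l$ gives the second-moment bound. □

### A.3 Laws That Hide the Nadir

We will place competing minima at a fixed finite set of times. The next lemma shows that this set detects $\omega_S$ with nearly the same constant as in Lemma 2.

**Lemma 3.** *Fix $\delta>0$ and an integer $d\ge1$. There are distinct points $z_1,\dots,z_J\in I$, with $J$ even, such that $\|\omega\|_Z=\max_j|\omega(z_j)|$ satisfies*

$$\int_{I^k}\|\omega_S\|_Z^{-s}\,dt_1\cdots dt_k\le\Big(2^s\,\frac\pi2\,e^\delta\Big)^k\qquad\text{for all }k.\tag{7}$$

*Moreover, $\mathbb E\|\omega_S\|_Z^{-2d}<\infty$ when $S$ is a Poisson process on $I$ of any constant rate.*

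*Proof.* Take $\pm1$ and the zeros of $\mathsf T_n$, where $n$ is large and even, so that $J=n+2>2d$.

A maximum dominates every weighted geometric mean. Give weight $1/(2s)$ to each endpoint and weight $(s-1)/(sn)$ to each zero. The product of $2|t-z|$ over the zeros $z$ equals $2|\mathsf T_n(t)|$. Hence

$$(2^k\|\omega_S\|_Z)^{-s}\le\prod_{i=1}^k\frac{|2\mathsf T_n(t_i)|^{-(s-1)/n}}{2\sqrt{1-t_i^2}}.$$

Each factor has integral $\frac12\int_0^\pi|2\cos u|^{-(s-1)/n}du$, which tends to $\pi/2$ as $n\to\infty$. This proves Eq. (7).

Now put $Z(t)=\prod_j(t-z_j)$. Equal weights give $\|\omega_S\|_Z^{-2d}\le\prod_i|Z(t_i)|^{-2d/J}$. At rate $\mu$, the right side has expectation $\exp\big(\mu\int_I(|Z|^{-2d/J}-1)\big)$. This is finite because the zeros of $Z$ are simple and $2d<J$. □

**Proposition 2.** *Suppose $\mathcal G$ contains a ball centered at $0$. Let $0<\delta<1/3$ and $A=\sum_c(|\log\theta_c|+4)$. For all large $m$, there are laws $p_0,p_1$ on $\mathcal G$ such that:*

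1. *$1/2\le dp_1/dp_0\le3/2$;*
2. *$|\operatorname{nad}|\le2m\varepsilon_m$ almost surely under $p_0$;*
3. *$p_1(\operatorname{nad})-p_0(\operatorname{nad})\ge\varepsilon_m/C$;*
4. *$D_{\rm KL}(T_rp_1\|T_rp_0)\le e^{A\delta m}h_m^2$.*

*Proof.* Write $\varepsilon=\varepsilon_m$ and $d=\lceil s/\delta\rceil$, and take $z_j$ and $Z$ from Lemma 3. We use repeatedly that $C^m=\varepsilon^{o(1)}$ and that $w_i\le Cw_l$ for $i\le l$.

**Step 1: Random trajectories with competing minima.** Put

$$L_j(t)=\frac{Z(t)}{(t-z_j)Z'(z_j)g(z_j)},\qquad\tilde w_i=m^{J+3}(w_i+\varepsilon^{-2/3}).$$

Let $Y_{cj}$ and $\zeta_{ci}$ be independent standard normal variables, with joint law $P_0$. Define

$$f_c(t)=g(t)\Big[\kappa Z(t)^2+\varepsilon\sum_{j=1}^JY_{cj}L_j(t)+Z(t)\sum_{i<2m}\frac{\zeta_{ci}}{\tilde w_i}\,t^i\Big].\tag{8}$$

Then $f_c(z_j)=\varepsilon Y_{cj}$. The last term is a mask: it vanishes at every $z_j$ but perturbs the measurements.

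Let $\mathcal B$ be the event that all the normal variables are at most $m$ in absolute value. Then $P_0(\mathcal B^c)\le e^{-m^2/3}$ for large $m$. For $i<2m$, we have $\|gZt^i\|\le Cm^Jw_i$. On $\mathcal B$, the last two terms of Eq. (8) therefore have Hilbert norm $O(1/m)$. With a small fixed $\kappa>0$, this gives $f\in\mathcal G$ on $\mathcal B$.

On $\mathcal B$, the same two terms have Lipschitz constant at most $C\varepsilon^{2/3}$. If $z_j$ is the point nearest to $t$ and $u=|t-z_j|$, then

$$f_c(t)\ge\varepsilon Y_{cj}+u^2/C-C\varepsilon^{2/3}u.$$

Minimizing over $u$ shows that, on $\mathcal B$,

$$\operatorname{nad}(f)=\varepsilon\min_{c,j}Y_{cj}+O(\varepsilon^{4/3}).\tag{9}$$

**Step 2: A tilt that moves the nadir.** Let $Y$ be standard normal. Choose a step function $\varphi$ supported on $[-1,1]$, not almost everywhere zero, with $|\varphi|\le1$ and

$$\mathbb E[\varphi(Y)Y^i]=0\qquad\text{for }0\le i<d.$$

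Such a function exists because these are $d$ linear conditions on a function with $d+1$ steps. Put

$$\Lambda_c=\prod_j\varphi(Y_{cj}),\qquad\Lambda=\prod_c\Lambda_c,\qquad P_1=(1+\Lambda/2)P_0.$$

Since $\mathbb E\Lambda=\mathbb E[\Lambda1_{\mathcal B}]=0$, the measure $P_1$ is a probability law and $P_1(\mathcal B)=P_0(\mathcal B)$. Let $p_i$ be the law of $f$ under $P_i(\cdot\mid\mathcal B)$. Claim 1 is immediate, and claim 2 follows from Eq. (9).

Where $\Lambda\ne0$, we have $\min Y_{cj}=-1+\int_{-1}^1\prod_{c,j}1\{Y_{cj}>u\}\,du$. Consequently,

$$\mathbb E\big[\Lambda\min_{c,j}Y_{cj}\big]=\int_{-1}^1\big(\mathbb E[\varphi(Y)1\{Y>u\}]\big)^{DJ}du>0,$$

because $DJ$ is even. This constant does not depend on $m$, and conditioning on $\mathcal B$ only divides it by $P_0(\max|Y_{cj}|\le m)$. Eq. (9) now gives claim 3.

**Step 3: The mask hides one minimum.** Let $q_i$ be the record law under $P_i$, before conditioning on $\mathcal B$. The channels are independent under $P_0$, so

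$$\chi^2(q_1\|q_0)=\frac14\prod_c\beta_c,\qquad\beta_c=\mathbb E\big[\mathbb E[\Lambda_c\mid y_c]^2\big].\tag{10}$$

Fix a channel and condition on its times $S$, where $k=|S|\le2m$. Write $\omega=\omega_S$, and choose $j$ with $|\omega(z_j)|=\|\omega\|_Z$. This number is almost surely positive. Define $v\in\mathbb R^{2m}$ by the polynomial identity

$$Z(t)\sum_{i<2m}\frac{v_i}{\tilde w_i}t^i=\varepsilon L_j(t)\Big(1-\frac{\omega(t)}{\omega(z_j)}\Big).\tag{11}$$

This is possible because the right side equals

$$-\frac{\varepsilon Z(t)}{Z'(z_j)g(z_j)\omega(z_j)}\cdot\frac{\omega(t)-\omega(z_j)}{t-z_j}.$$

The coefficient of $t^i$ in the last quotient is at most $\sum_{l>i}\binom kl$ in absolute value. Eq. (6) therefore yields

$$|v|\le e^{o(m)}\,\varepsilon\,\frac{w_k+2^k\varepsilon^{-2/3}}{\|\omega\|_Z}.\tag{12}$$

On $S$, the right side of Eq. (11) equals $\varepsilon L_j$. The record $y_c$ is thus a function of $\zeta_c+Y_{cj}v$ and of the variables $Y_{cl}$ with $l\ne j$. Conditioning on all of these can only increase the second moment of the conditional expectation.

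The vector $\zeta_c+Y_{cj}v$ is informative about $Y_{cj}$ only through its component along $v$. That component has correlation $\varrho=|v|/\sqrt{1+|v|^2}$ with $Y_{cj}$. By Mehler's formula, conditioning on it multiplies the $n$th Hermite coefficient of $\varphi$ by $\varrho^n$. The first $d$ coefficients vanish and $|\varphi|\le1$, so

$$\mathbb E\big[\mathbb E[\Lambda_c\mid y_c]^2\,\big|\,S\big]\le\min\{1,|v|\}^{2d}.\tag{13}$$

**Step 4: Averaging over the times.** We split $\beta_c$ according to the record length $k$.

*Short records.* If $k<(1-\delta)m$, then $w_k\le\varepsilon^{-(1-\delta)+o(1)}$. Since $1-\delta>2/3$, Eq. (12) gives $|v|\le\varepsilon^{\delta+o(1)}/\|\omega\|_Z$. By Eq. (13) and Lemma 3, these records contribute at most $\varepsilon^{2d\delta+o(1)}\le\varepsilon^{2s+o(1)}$.

*Long records.* The event $k>(1+\delta)m$ has probability at most $e^{-(1+\delta+o(1))m\log m}=\varepsilon^{s(1+\delta)+o(1)}$.

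*Remaining records.* If $|k-m|\le\delta m$, then $2^k\varepsilon^{-2/3}\le w_k$ for large $m$. Bound Eq. (13) by $|v|^s$, and apply Eqs. (12), (7) and (4). These records contribute at most

$$e^{o(m)}\varepsilon^s\sum_{|k-m|\le\delta m}w_k^s\,\frac{\mu_c^k}{k!}\Big(2^s\,\frac\pi2\,e^\delta\Big)^k=e^{o(m)}\varepsilon^s\sum_{|k-m|\le\delta m}(\theta_ce^\delta)^k.$$

The first two contributions are negligible compared with $\varepsilon^s\theta_c^m$. For large $m$, we obtain

$$\beta_c\le\varepsilon^s\theta_c^m\exp\big((|\log\theta_c|+3)\delta m\big).$$

By Eq. (10), $d_H^2(q_1,q_0)\le e^{(A-D)\delta m}h_m^2$.

Conditioning on $\mathcal B$ moves each record law by at most $\sqrt{2P_0(\mathcal B^c)}=o(h_m)$ in Hellinger distance. By claim 1, the likelihood ratio of $T_rp_1$ to $T_rp_0$ is at most $3/2$. Their KL divergence is therefore at most $(1+\sqrt{3/2})^2\le5$ times their squared Hellinger distance. Claim 4 follows. □

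### A.4 Completion of the Proof

**Step 1: Upper bounds.** For any statistic $U$, the Cauchy–Schwarz inequality gives

$$|\mathbb E_PU-\mathbb E_QU|\le d_H(P,Q)\sqrt{2\mathbb E_PU^2+2\mathbb E_QU^2}.$$

The random ordering in Proposition 1 does not increase Hellinger distance. Thus, for every $m$,

$$\Omega(h)\le C\big(e^{2\delta m}\varepsilon_m+h\sqrt{V_m}\big).\tag{14}$$

Averaging $U$ over $N$ records estimates $p(\Phi)$ with expected error bounded by the same expression at $h=N^{-1/2}$. The terms of $V_m$ are $Ce^{(D+6)\delta l}\varepsilon_l^{2-sD}\theta^{-Dl}$.

In case (i), these terms are summable for small $\delta$. Taking $m$ large makes Eq. (14) at most $Ch$.

In case (ii), the terms are eventually increasing, so $V_m\le Cme^{(D+6)\delta m}\varepsilon_m^2/h_m^2$. Take the largest $m$ with $h_m\ge h$. Then $\log(h_m/h)=O(\log m)$, and Eq. (14) is at most $Ce^{(D+6)\delta m}\varepsilon_m$. Apply Eq. (5) and let $\delta\downarrow0$.

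Finally, Eq. (3) gives $W_1(p^K,p_{\rm data})\le\Omega((\gamma K)^{-1/2})$. Multiplying $h$ by a constant changes $\Psi(h)$ only by a bounded factor, so the bounds on $E_K$ follow.

**Step 2: Lower bounds in case (i).** Take two trajectories in $\mathcal G$ with different nadirs. Mix them with weights $(1/2,1/2)$ and with weights $((1+h)/2,(1-h)/2)$. The two laws have KL divergence at most $h^2$, and their expected nadirs differ by a constant times $h$. This bounds $\Omega(h)$ from below. Le Cam's two-point inequality with $h=N^{-1/2}$ bounds $R_N$.

**Step 3: Lower bounds in case (ii).** Fix $\delta<1/3$. For small $h$, take the smallest $m$ with $m^4e^{A\delta m}h_m^2\le h^2$. Minimality gives $|\log(h_m/h)|\le A\delta m$. The laws of Proposition 2 satisfy

$$D_{\rm KL}(T_rp_1\|T_rp_0)\le h^2m^{-4}.$$

Hence $\Omega(h)\ge\varepsilon_m/C$. When $h=N^{-1/2}$, the laws of $N$ records have KL divergence at most $m^{-4}$, so Le Cam's inequality gives $R_N\ge\varepsilon_m/C$.

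For the algorithm, put $h=K^{-1/2}$, $p^0=p_0$ and $p_{\rm data}=p_1$. The initial KL divergence is at most $\log(3/2)<1$. Pinsker's inequality, Cauchy–Schwarz and Eq. (3) give

$$\mathrm{TV}(p^K,p^0)\le\sum_{k<K}\gamma_k\sqrt{\tfrac12D_{\rm KL}(\rho^k\|p^k)}\le\sqrt{K\Delta_0/2}\le m^{-2}.$$

Every iterate is absolutely continuous with respect to $p_0$. By claim 2, the expected nadir therefore moves by at most $4\varepsilon_m/m$ during the first $K$ updates. Claim 3 gives $E_K\ge\varepsilon_m/C$.

In all three cases, apply Eq. (5) and let $\delta\downarrow0$. □

## B Proof of Theorem 2

Theorem 1 settles $\lambda\ne\lambda_*$, so assume $s=2$, $D=1$ and $\theta=1$. Write $\varepsilon=\varepsilon_m$. For polynomials $P$ of degree less than $2m$, let $\|P\|_w=\|gP\|$ and let $\|P\|_\psi$ be the norm in $L^2(\psi)$. The Chebyshev expansion gives $\|P\|_\infty\le2\sqrt m\,\|P\|_\psi$.

**Step 1: Nearly optimal times are rare.** For $|S|=k$, set

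$$X(u)=\log|2^k\omega_S(\cos u)|=-2\sum_{j\ge1}\frac{\cos ju}j\sum_{i\le k}\mathsf T_j(t_i),\qquad B=\max_uX(u).$$

The series is understood in $L^2[0,\pi]$. The function $B-X$ is nonnegative and has mean $B$. Bounding its Fourier coefficients by its mean gives

$$\Big|\sum_i\mathsf T_j(t_i)\Big|\le jB.\tag{15}$$

Also, $B\ge(X(0)+X(\pi))/2$, so $e^{-B}\le(\pi/2)^k\prod_i\psi(t_i)$. Therefore

$$\int_{I^k}e^{-3B/2}\,dt\le(\pi/2)^k\eta_k,\qquad\eta_k=\mathbb E\,e^{-B/2},\tag{16}$$

where the expectation is over independent arcsine times.

We use the concentration bound of Esseen (1968). If a law on $\mathbb R^n$ is not supported on an affine hyperplane, the sum of $k$ independent draws from it lies in any given unit cube with probability at most $Ck^{-n/2}$. Apply this to $(\mathsf T_1(t_i),\dots,\mathsf T_n(t_i))$. Eq. (15) gives $\Pr(B\le\log^2k)\le C_nk^{-n/2}\log^{2n}k$ for every $n$. Thus $\eta_k$ decays faster than every power of $k$.

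**Step 2: Polynomials invisible to the record.** Put $R=b\sqrt{k/2}$. For complex $z$ with $|z|=R$, the arithmetic–geometric mean inequality and Eq. (15) with $j=1$ give

$$|\omega_S(z)|^2\le(R^2+2RB/k+1)^k\le CR^{2k}e^{2B/R}.$$

By Cauchy's estimate, the coefficient of $t^l$ in $\omega_S$ is at most $CR^{k-l}e^{B/R}$ in absolute value. For $l\ge k/2$, we have $R^{k-l}w_l\le w_k$. For $l<k/2$, we use instead $\binom klw_l\le Cw_k$. For large $k$, it follows that

$$\|\omega_S\|_w\le Ck\,w_ke^{B/4}.\tag{17}$$

Now let $k\le3m/2$, and consider the six-dimensional space $\mathcal V_S=\{\omega_SQ:\deg Q<6\}$. By Markov's polynomial inequality, $|\omega_S|\ge\|\omega_S\|_\infty/2$ on a subinterval of $I$ of length $1/(8m^2)$. Interpolating $Q$ at six equally spaced points there bounds its coefficients by $m^C\|\omega_SQ\|_\infty/\|\omega_S\|_\infty$. Multiplication by $t$ increases $\|\cdot\|_w$ by a factor of at most $b\sqrt{2m}$. Hence every $P\in\mathcal V_S$ satisfies

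$$\|P\|_\psi\ge\varrho_S\|P\|_w,\qquad\varrho_S:=m^{-C}\,\frac{\|\omega_S\|_\infty}{\|\omega_S\|_w}.\tag{18}$$

**Step 3: A hidden linear functional.** Let $\Xi$ be a standard Gaussian element of the polynomials of degree less than $2m$, with respect to $\|\cdot\|_\psi$. Put

$$\sigma_S=\sup\{\langle\Xi,P\rangle_\psi:\ \deg P<2m,\ P|_S=0,\ \|P\|_w\le1\}.$$

Test this supremum with the normalized projection of $\Xi$ onto $\mathcal V_S$. By Eq. (18), $\sigma_S^2/\varrho_S^2$ dominates a chi-squared variable with six degrees of freedom. For $k\le3m/2$, this gives

$$\mathbb E_\Xi\,e^{-\sigma_S^2/\varepsilon^2}\le\min\{1,\varepsilon/\varrho_S\}^6.$$

We now average over $S$.

- If $k<m/2$, Eq. (6) and $B\ge0$ give $\varrho_S\ge\varepsilon^{1/2+o(1)}$. These records contribute at most $\varepsilon^{3+o(1)}$.
- The event $k>3m/2$ has probability at most $\varepsilon^{3+o(1)}$.
- For the remaining $k$, Eqs. (17) and (18) give $\varrho_S\ge m^{-C}\varepsilon_ke^{3B/4}$. Bound the minimum by $(\varepsilon/\varrho_S)^2$. By Eqs. (16) and (4), the contribution is at most $m^C\varepsilon^2\sum_{m/2\le k\le3m/2}\eta_k$.

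By Step 1, the total is at most $\varepsilon^2m^{-7}$ for large $m$. Markov's inequality then lets us fix $\Xi$ with

$$\|\Xi\|_\psi^2\le6m,\qquad\mathbb E_S\,e^{-\sigma_S^2/\varepsilon^2}\le3\varepsilon^2m^{-7}.\tag{19}$$

**Step 4: Two laws.** Let $\zeta\in\mathbb R^{2m}$ be standard normal, and let $\kappa$ be the radius of a ball in $\mathcal G$ centered at $0$. Put

$$F=\sum_{i<2m}\frac{\zeta_it^i}{w_i},\qquad f=\frac{\kappa gF}m,\qquad\Theta=\frac{\langle\Xi,F\rangle_\psi}\varepsilon.$$

Compare the law of $f$ with its tilt by $1+\frac12\sin\Theta$. Given the record, $\Theta$ is Gaussian with variance $\sigma_S^2/\varepsilon^2$. Hence $\mathbb E[\sin\Theta\mid y]^2\le e^{-\sigma_S^2/\varepsilon^2}$. By Eq. (19), the two record laws have $\chi^2$ divergence at most $\varepsilon^2m^{-7}$.

Condition both laws on $|\zeta|\le m$. By symmetry, this event has the same probability under both, and its complement has probability at most $2^me^{-m^2/4}$. We obtain two laws on $\mathcal G$ whose record laws are within Hellinger distance $\varepsilon m^{-3}$.

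The variance of $\Theta$ is at least $\sigma_S^2/\varepsilon^2$ for every $S$, so it tends to infinity by Eq. (19). The two means of $\sin\Theta$ therefore differ by $\frac12\mathbb E\sin^2\Theta+o(1)\to1/4$. As a function of $f$, $\sin\Theta$ has Lipschitz constant at most $Cm^{3/2}/\varepsilon$. McShane's theorem extends it to all continuous trajectories with the same constant. Consequently,

$$\Omega(\varepsilon_mm^{-3})\ge\varepsilon_mm^{-3/2}/C.$$

For small $h$, take the smallest $m$ with $\varepsilon_mm^{-3}\le h$. Since $\varepsilon_{m-1}/\varepsilon_m=2b\sqrt m$, we have $h\le C\varepsilon_mm^{-5/2}$. Thus $\Omega(h)/h\ge m/C\to\infty$. □
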